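# Optimal Classification of Faint, Broadband Signals in Blurred Stationary Data Requires Optimal Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classification of blurred, noisy spatial data, for which Carroll, Delaigle, and Hall (2012) found the best linear transform to apply before the centroid classifier. We determine how much any other classifier can gain. The measurement noise is stationary and Gaussian, with spectrum bounded above and below. The within-class variation can be any weakly mixing stationary field with bounded spectrum, and the signals are faint and broadband. We find the exact limit of the smallest error rate, both when the class means are known and when they have a Gaussian prior and must be learned from a fixed number of images. The limit is an explicit function of the error spectrum of optimal nonlinear deconvolution, and it is attained by classifying the residuals of that deconvolution. Conversely, for an invertible blur and Gaussian means with spectrum bounded away from zero, averaging the decisions of any asymptotically optimal classifier yields an asymptotically optimal deconvolution. For two-tone images, every linear classifier can have error rate near 1/2 while the optimal rate is near 0.

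**Keywords:** Bayes error; Fisher information; Local asymptotic normality; Spatial data; Weak mixing

## 1. INTRODUCTION

Suppose that images from two populations, $\Pi_1$ and $\Pi_2$, are recorded on a $d$-dimensional grid in the form $Y=TX+\delta$, where $X$ is the image of interest, $T$ is a blur, and $\delta$ is noise. A new image is to be assigned to one of the populations. Carroll, Delaigle, and Hall (2012), hereafter CDH, asked which linear transform should precede the centroid classifier. They showed that it is the transform that whitens the total noise, Gaussian or not, rather than $T^{-1}$, and they argued that deconvolution and classification are essentially separate problems. They noted that the best transform need not be linear, but gave no lower bound for arbitrary classifiers.

There is a long history of detecting weak signals through the score function of the noise (see Kassam 1988). Local asymptotic normality, which justifies this practice, is known for linear processes (Kreiss 1987; Hallin et al. 1999) and hidden Markov chains (Bickel and Ritov 1996). For unknown high-dimensional signals in independent noise, see Perry et al. (2018). The closest recent work includes that of Basu (2026), who used Fisher information, resolved by frequency, to bound the advantage of unbiased estimators over the matched filter. Zschetzsche et al. (2026) and the preprint *Score-Based Ideal Observer Approximation* (2026) learned score-based detectors of a known signal from data.

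There is also a classical literature linking detection with estimation. In Gaussian noise, the posterior mean is given by the gradient of the log-likelihood (Esposito 1968; Efron 2011; see also Kailath 1969), and Fisher information is an affine function of the Bayes risk (Brown 1971). We use both identities. They concern exact likelihoods, and do not determine the error rate of the best classifier, or what can be recovered from the binary decisions of a nearly optimal one.

We answer these two questions in the model of CDH, with Gaussian $\delta$ and faint, broadband class means. We assume no linear or Markov structure for $X$, and no rate of mixing. The optimal classifier deconvolves the image as accurately as possible, blurs the result again, and keeps only the residual. Its gain over the rule of CDH, in squared signal-to-noise ratio, equals the weighted mean squared error that optimal deconvolution saves over the Wiener filter. Moreover, when the means are Gaussian, this step cannot be avoided, because a good restoration can be extracted from any good classifier. Thus CDH were right that the restored image should not be the input to the classifier, but the restoration problem has to be solved nonetheless.

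Our optimal rules use the law of the noise, and we do not study its estimation. The lower bound for known means holds for all training sample sizes, but we obtain exact limits only for known means and for fixed sizes.

Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 gives two examples. Proofs are in the Appendix.

## 2. METHODS

### 2.1 Model and Classification Problem

Let $\mathcal D_k=\{-k,\ldots,k\}^d$, $\mathcal D=\mathcal D_n$, and $N=\#\mathcal D$. Limits are taken as $n\to\infty$. An image from $\Pi_j$ has $X=\mu_j+U$, so we observe, on $\mathcal D$,

$$Y=T\mu_j+\varepsilon,\qquad \varepsilon=TU+\delta. \tag{2.1}$$

Here $U$ and $\delta$ are independent, zero-mean, strictly stationary fields on $\mathbb Z^d$. Their laws depend on neither $j$ nor $n$, and each image has its own independent copy of them. The blur $T$ is convolution with a kernel whose Fourier transform is $\varphi_T$.

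We write $\int h=(2\pi)^{-d}\int_{(-\pi,\pi)^d}h(t)\,dt$. Let $M(h)$ be the matrix with entries $\int h(t)e^{i(r-s)^{\rm T}t}$, for $r,s\in\mathcal D$. It is the covariance matrix of a field with spectral density $h$. The spectral densities of $U$, $\delta$, and $\varepsilon$ are $f_U$, $f_\delta$, and $f=|\varphi_T|^2f_U+f_\delta$. The spectrum of the signal is described by a bounded, even function $g\ge0$ with $\int g>0$. Put

$$\Sigma=M(f_\delta),\qquad G=M(g),\qquad \Gamma=N^{-1/2}G.$$

The matrix $G$ is invertible, since a nonzero trigonometric polynomial vanishes only on a null set.

A classifier $\mathcal C$ takes the value $1$ for $\Pi_1$ and $-1$ for $\Pi_2$. It may be randomized, and ties are broken by a fair coin. The populations are equally likely, and the error rate ${\rm err}(\mathcal C)$ is averaged over all random quantities. We study two settings, each scaled so that the optimal error rate has a nontrivial limit.

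**Setting I (known means).** The classifier knows $T\mu_1$ and $T\mu_2$. After subtracting their midpoint, it sees $\Delta=T(\mu_1-\mu_2)/2$ and $Y=\pm\Delta+\varepsilon$ on $\mathcal D$. Any rule built from training data is a randomized classifier $\mathcal C(Y,\Delta)$ in this setting.

**Setting II (fixed training samples).** The means are unknown. They are independent, zero-mean, stationary Gaussian fields, independent of the noise, and $T\mu_j$ has spectral density $N^{-1/2}g$. The classifier sees the new image $Y_0$ and training images $Y_1,\ldots,Y_m$. Of these, $n_j\ge1$ come from $\Pi_j$, and $m=n_1+n_2$ is fixed. Their labels are $s_i=\pm1$.

### 2.2 Deconvolution and Its Residuals

Let $Y^\circ=TX^\circ+\delta$ be a single image on $\mathcal D$, where $X^\circ=U$ in Setting I and $X^\circ=\mu_1+U$ in Setting II. A *restoration* is an estimator $\hat V(Y^\circ)$ of $V=TX^\circ$ on $\mathcal D$. Its *residual* is

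$$\hat\psi(y)=\Sigma^{-1}\{y-\hat V(y)\}. \tag{2.2}$$

The Bayes restoration $V^*=T\,E(X^\circ\mid Y^\circ)$ is the reblurred optimal deconvolution, and we call its residual $\psi^*$. Under the loss $N^{-1}|G^{1/2}\Sigma^{-1}(\hat V-V)|^2$, the excess risk, or regret, of $\hat V$ is

$${\rm Reg}(\hat V)=N^{-1}E\big|G^{1/2}\{\hat\psi(Y^\circ)-\psi^*(Y^\circ)\}\big|^2. \tag{2.3}$$

**Remark 1:** Suppose that $\inf g>0$ and that $\varphi_T$ has no zeros. Under the assumptions of Section 3.1, $T$ and, by Wiener's lemma, $T^{-1}$ have summable kernels. Setting a stationary field to zero outside $\mathcal D$ before applying either of them therefore changes the result on $\mathcal D$ by $o(N)$ in expected squared norm. Hence, if ${\rm Reg}(\hat V)\to0$, then $T^{-1}\hat V$ estimates $X^\circ$ with excess mean squared error $o(1)$ per pixel. Conversely, any such estimator $\hat X$ has ${\rm Reg}(T\hat X)\to0$.

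Let $\mathcal E$ be the spectral density of $U-E(U\mid\varepsilon)$, the error of optimal deconvolution on the whole lattice. Its counterpart for the Wiener filter is $\mathcal E_{\rm W}=f_Uf_\delta/f$. Define

$$J=\frac1{f_\delta}-\frac{|\varphi_T|^2\,\mathcal E}{f_\delta^2},\qquad u=\Big(\int gJ\Big)^{1/2},\qquad v=\int g^2J^2. \tag{2.4}$$

### 2.3 From a Restoration to a Classifier

Given a residual $\hat\psi$, we use the following rules in Settings I and II, respectively:

$$\mathcal C_{\hat V}={\rm sgn}\{\Delta^{\rm T}\hat\psi(Y)\}, \tag{2.5}$$

$$\mathcal C_{\hat V}={\rm sgn}\Big\{\sum_{i=1}^m s_i\,\hat\psi(Y_0)^{\rm T}H\Gamma H\hat\psi(Y_i)-\gamma\Big\},\qquad \gamma=\tfrac12(n_1-n_2)v. \tag{2.6}$$

Here $H$ is the orthogonal projection onto the eigenvectors of $E\{\hat\psi(Y^\circ)\hat\psi(Y^\circ)^{\rm T}\}$ with eigenvalues at most $2\Lambda+1$, where $\Lambda=\sup(1/f_\delta)$. For the Bayes restoration, $H$ is the identity.

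### 2.4 From a Classifier to a Restoration

To restore an image $y$, we present it to the classifier with simulated side information, and average that information using the decisions as weights. In Setting I, take $\Delta\sim{\rm N}(0,G/N)$ and put

$$\hat\psi_{\mathcal C}(y)=u\,(\pi/2)^{1/2}\,N\,G^{-1}E\{\Delta\,\mathcal C(y,\Delta)\}. \tag{2.7}$$

In Setting II, take $Y_1,\ldots,Y_m$ to be independent copies of $Y^\circ$ and put

$$\hat\psi_{\mathcal C}(y)=\kappa^{-1}\Gamma^{-1}E\Big\{\mathcal C(y,Y_1,\ldots,Y_m)\sum_{i=1}^m s_iY_i\Big\}. \tag{2.8}$$

Here $\kappa=2(m/v)^{1/2}\Phi'\{\gamma/(mv)^{1/2}\}$, and $\Phi$ is the standard normal distribution function. In both cases the restoration is $\hat V_{\mathcal C}(y)=y-\Sigma\hat\psi_{\mathcal C}(y)$.

Averages of this type are known as Chow parameters (Chow 1961; Matulef et al. 2010) and, in psychophysics, as classification images (Ahumada and Lovell 1971). Here the image is held fixed and the template or training sample is varied.

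## 3. THEORY

### 3.1 Main Assumptions

Let $\tau_r$ denote translation by $r$. We assume the following.

**(C1)** The kernel of $T$ is absolutely summable. The field $\delta$ is Gaussian, and $f_\delta$ is bounded away from zero and infinity.

**(C2)** The density $f_U$ is bounded, and $U$ is weakly mixing. That is, $N^{-1}\sum_{r\in\mathcal D}|{\rm cov}\{F(U),F(\tau_rU)\}|\to0$ for each bounded measurable $F$.

In Setting I we also need a condition on $\Delta$, which we extend by zero outside $\mathcal D$.

**(C3)** The vector $\Delta$ is deterministic, or random and independent of the noise. For some $C$, and for all $n$, $r$, $t$, and $k\le n$,

$$E\Delta(r)^4\le CN^{-2},\qquad E\Big|\sum_{r\in\mathcal D_k}\Delta(r)e^{ir^{\rm T}t}\Big|^2\le C.$$

For each $s$, $\sum_r\Delta(r)\Delta(r+s)\to\int g(t)e^{is^{\rm T}t}$ in probability.

Condition (C3) holds if $\Delta\sim{\rm N}(0,G/N)$. It excludes signals whose energy is concentrated at a few pixels or a few frequencies.

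### 3.2 Asymptotic Formulas for the Smallest Error Rate

**Theorem 1**—Assume (C1)–(C3). In Setting I,

$$\inf_{\mathcal C}{\rm err}(\mathcal C)\to\Phi(-u), \tag{3.1}$$

and the rule (2.5), with $\hat\psi=\psi^*$, attains this limit.

**Theorem 2**—Assume (C1) and (C2). In Setting II,

$$\inf_{\mathcal C}{\rm err}(\mathcal C)\to\Phi\big[-\tfrac12\{(n_1+n_2)\,v\}^{1/2}\big], \tag{3.2}$$

and the rule (2.6), with $\hat\psi=\psi^*$, attains this limit.

Weak mixing does not imply a central limit theorem, so the normal limits have to be derived from the likelihood itself. Theorem 2 is the more delicate result. There the means have size $N^{-1/4}$ per pixel, and are not local alternatives in the usual sense.

In our normalization, the whitened centroid classifier of CDH has signal-to-noise ratio $u_{\rm lin}=(\int g/f)^{1/2}$. Its limiting error rate is $\Phi(-u_{\rm lin})$ whenever its statistic is asymptotically normal. The next result compares $u$ with $u_{\rm lin}$.

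**Proposition 1**—Assume (C1) and (C2). Then $1/f\le J\le1/f_\delta$ almost everywhere, and

$$u^2-u_{\rm lin}^2=\int g\,|\varphi_T|^2f_\delta^{-2}\,(\mathcal E_{\rm W}-\mathcal E). \tag{3.3}$$

If $g>0$ almost everywhere, then $u=u_{\rm lin}$ if and only if $\varepsilon$ is Gaussian.

On the whole lattice, the residual of the Wiener restoration is the image filtered by $1/f$. The rule of CDH is therefore, apart from edge effects, the case of (2.5) in which deconvolution is restricted to be linear.

### 3.3 Equivalence of Classification and Deconvolution

**Theorem 3**—Assume (C1) and (C2), and let $\Delta\sim{\rm N}(0,G/N)$ in Setting I. Then, uniformly over classifiers $\mathcal C$ and restorations $\hat V$,

$${\rm err}(\mathcal C)\ \ge\ \Phi(-u)+\frac{\Phi'(u)}{2u}\,{\rm Reg}(\hat V_{\mathcal C})-o(1), \tag{3.4}$$

$${\rm err}(\mathcal C_{\hat V})\ \le\ \Phi(-u)+\frac1u\,{\rm Reg}(\hat V)+o(1). \tag{3.5}$$

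The constant $\Phi'(u)/(2u)$ in (3.4) cannot be increased.

**Theorem 4**—Assume (C1), (C2), and $\inf g>0$. In Setting II, let $e^*$ be the limit in (3.2). If ${\rm Reg}(\hat V)\to0$, then ${\rm err}(\mathcal C_{\hat V})\to e^*$. Conversely, there is a constant $C$, depending only on the model, such that every sequence of classifiers satisfies

$$\limsup{\rm Reg}(\hat V_{\mathcal C})\le C\,\{\limsup{\rm err}(\mathcal C)-e^*\}^{1/2}. \tag{3.6}$$

These theorems place no restriction on how the classifier works. If it approaches the smallest error rate, then its decisions determine a restoration with vanishing regret. Under the conditions of Remark 1, they also determine an asymptotically optimal deconvolution.

## 4. EXAMPLES

### 4.1 Two-Tone Images

Take the blur used by CDH,

$$\varphi_T(t)=\prod_{j=1}^d\{1+2\rho(1-\rho)^{-2}(1-\cos t_j)\}^{-\ell},\qquad 0<\rho<1.$$

Then $\lambda\le\varphi_T\le1$, where $\lambda=\{(1-\rho)/(1+\rho)\}^{2d\ell}$. Let the $U(r)$ be independent random signs, let $f_\delta=\sigma^2$, and let $g=\sigma\varphi_T^2$. Call a classifier *linear* if it equals ${\rm sgn}(a^{\rm T}Y-a_0)$, where $a$ and $a_0$ may depend on $\Delta$ and on training data. This covers the centroid classifier after any linear transform, including one chosen by cross-validation.

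**Proposition 2**—In this model, in Setting I and under (C3), every sequence of linear classifiers has $\liminf{\rm err}(\mathcal C)\ge\Phi(-\sigma^{1/2})$, whereas

$$u^2\ge\lambda^2\sigma^{-1}-4\sigma^{-3}\Phi(-\lambda/\sigma).$$

As $\sigma\to0$, the bound for linear classifiers tends to $1/2$, and the optimal limit $\Phi(-u)$ tends to $0$.

### 4.2 Ergodicity Is Not Sufficient

Let $d=1$, let $T$ be the identity, and let $f_\delta=1$. Choose the even or the odd sites by a fair coin. Let $U$ be standard Gaussian white noise on the chosen sites, and zero elsewhere. This field is stationary and ergodic, with $\mathcal E=1/4$ and $J=3/4$.

Let $\Delta(r)=\pm(2/N)^{1/2}$, with independent random signs, on the even sites, and let $\Delta(r)=0$ on the odd sites. Then (C3) holds with $g=1$. Even if the coin is revealed, the smallest limiting error rate is $\{\Phi(-1)+\Phi(-2^{-1/2})\}/2$. This exceeds $\Phi\{-(3/4)^{1/2}\}$, since $\Phi(-x^{1/2})$ is strictly convex. Thus (3.1) fails if weak mixing is replaced by ergodicity.

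## APPENDIX: TECHNICAL ARGUMENTS

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. Let $\mathcal L$ be the class of smooth functions of finitely many coordinates that are bounded together with all their derivatives. It is dense among the square-integrable functions of $\varepsilon$.

A Gaussian field with a spectral density is mixing, and weak mixing passes to independent products and to factors. Hence $\varepsilon$ is weakly mixing.

### A.1 The Score Field and Proof of Proposition 1

Let $\zeta$ be $\delta$ filtered by $1/f_\delta$, so that $E\zeta(r)\delta(s)=I(r=s)$. Put $\psi=E(\zeta\mid\varepsilon)$, conditioning on the whole field. Gaussian integration by parts, given $U$, shows that

$$E\{\psi(r)h(\varepsilon)\}=E\{\partial_rh(\varepsilon)\},\qquad h\in\mathcal L. \tag{A.1}$$

The stationary fields $E(U\mid\varepsilon)$ and $U-E(U\mid\varepsilon)$ are orthogonal, so $\mathcal E$ exists and $\mathcal E\le f_U$. Also, $\delta-E(\delta\mid\varepsilon)=-T\{U-E(U\mid\varepsilon)\}$. Approximating $1/f_\delta$ in $L^2$ by trigonometric polynomials, we deduce that $\zeta-\psi$ has spectral density $|\varphi_T|^2\mathcal E/f_\delta^2$. Since $\psi$ is orthogonal to $\zeta-\psi$, the field $\psi$ has spectral density $J$, and $J\le1/f_\delta\le\Lambda$.

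Formula (3.3) follows from the identity $1/f=1/f_\delta-|\varphi_T|^2\mathcal E_{\rm W}/f_\delta^2$. Let $\psi_{\rm lin}$ be $\varepsilon$ filtered by $1/f$. Then

$$E\psi(r)\varepsilon(s)=I(r=s)=E\psi_{\rm lin}(r)\varepsilon(s).$$

Hence $\psi-\psi_{\rm lin}$ is orthogonal to $\psi_{\rm lin}$, and has spectral density $J-1/f\ge0$.

If $J=1/f$, then $\psi=\psi_{\rm lin}$, so $\varepsilon$ is $\psi$ filtered by $f$. By (A.1),

$$E\{\varepsilon(r)h(\varepsilon)\}=\sum_s{\rm cov}\{\varepsilon(r),\varepsilon(s)\}\,E\partial_sh(\varepsilon).$$

Taking $h$ to be a complex exponential gives the differential equation of the Gaussian characteristic function. Conversely, if $\varepsilon$ is Gaussian, then $\psi_{\rm lin}$ satisfies (A.1), which determines $\psi$. ∎

From now on, fields used as vectors are restricted to $\mathcal D$. In either setting,

$$\psi^*(Y^\circ)=\Sigma^{-1}E(\delta\mid Y^\circ)=E(\psi\mid Y^\circ), \tag{A.2}$$

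because $E\{\Sigma^{-1}\delta\,h(Y^\circ)\}$ and $E\{\psi\,h(Y^\circ)\}$ both equal $E\nabla h(Y^\circ)$. In particular, $\|E\psi^*\psi^{*\rm T}\|\le\|M(J)\|\le\Lambda$.

### A.2 A Criterion for Normal Likelihood Ratios

By a likelihood ratio we mean the density of the absolutely continuous part. The idea that a nonrandom quadratic term in a likelihood expansion forces normality is due to Le Cam (1960).

**Lemma 1**—For each $n$, let $\mathcal Y_\theta$, $0\le\theta\le1$, be a continuous path of random vectors, and let $W$ be a random variable, with $\sup_nE|W|<\infty$. Suppose that, for some constant $w\ge0$:

(i) $Eh(\mathcal Y_\theta)-Eh(\mathcal Y_0)=\int_0^\theta E\{Wh(\mathcal Y_s)\}\,ds$ for all smooth, compactly supported $h$;

(ii) $\inf_S\sup_\theta E|S(\mathcal Y_\theta)-W-\theta w|\to0$, where $S$ ranges over measurable functions.

Then $W\to{\rm N}(0,w)$ in law. The likelihood ratio of the law of $\mathcal Y_1$ to that of $\mathcal Y_0$, evaluated at $\mathcal Y_0$, equals $e^{W-w/2}+o_p(1)$.

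*Proof.* Choose $S=S_n$ so that the supremum in (ii) tends to zero. Both sides of (i) are finite signed measures applied to $h$, so (i) holds for all bounded measurable $h$.

Fix $K$, let $h$ be bounded and vanish where $|S|>K$, and put $h_\theta=h\exp(-\theta S+\theta^2w/2)$. The product rule, justified by Fubini's theorem, gives

$$Eh_\theta(\mathcal Y_\theta)-Eh(\mathcal Y_0)=\int_0^\theta E\big[h_s(\mathcal Y_s)\{W-S(\mathcal Y_s)+sw\}\big]\,ds.$$

The right side is at most $o(1)\sup|h|$ in absolute value, uniformly in $h$. Let $Q_\theta$ be the law of $\mathcal Y_\theta$. It follows that the restrictions of $Q_\theta$ and $\exp(\theta S-\theta^2w/2)\,Q_0$ to $\{|S|\le K\}$ differ by $o(1)$ in total variation.

By (ii), $S(\mathcal Y_\theta)$ is tight for each $\theta$. Letting $K\to\infty$, we obtain the claim about the likelihood ratio. We also find that any subsequential limit $W_\infty$ of $S(\mathcal Y_0)$ satisfies $Ee^{\theta W_\infty}=e^{\theta^2w/2}$ on $[0,1]$. This identifies its law as ${\rm N}(0,w)$. ∎

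In each setting we shall construct a reference law $P_0$ for the data. Let $L_j$ be the likelihood ratio, relative to $P_0$, of the data when the new image comes from $\Pi_j$. We shall show that $(L_1,L_2)$ converges in law to the likelihood ratios of two distinct normal shifts. We shall also exhibit a rule $\mathcal C^*$ that equals ${\rm sgn}(L_1-L_2)$ with $P_0$-probability tending to 1.

The limits have mean 1, so the $L_j$ are uniformly integrable and the singular parts have vanishing mass. Thus ${\rm err}(\mathcal C)=\frac12-\frac14E_0\{\mathcal C\,(L_1-L_2)\}+o(1)$. If $e^*$ is the Bayes error for the two normal shifts, then, uniformly in $\mathcal C$,

$${\rm err}(\mathcal C)=e^*+\tfrac12E_0\{|L_1-L_2|\,I(\mathcal C\ne\mathcal C^*)\}+o(1). \tag{A.3}$$

### A.3 Local Approximation of the Score

Fix $\eta\in(0,1)$. Choose $F\in\mathcal L$, depending only on coordinates in some $\mathcal D_k$, with $E\{F(\varepsilon)-\psi(0)\}^2\le\eta^2$. Below, constants $C$ do not depend on $F$ or $\eta$, whereas $C_F$ and the order symbols may.

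For $y\in\mathbb R^{\mathcal D}$, let $\mathbf F(y)$ have $r$th component $F(\tau_ry)$ if $r\in\mathcal D_{n-k}$, and 0 otherwise. For large $n$,

$$E|\mathbf F(\varepsilon)-\psi|^2\le2\eta^2N. \tag{A.4}$$

The Jacobian of $\mathbf F$ has bounded entries on at most $(2k+1)^d$ diagonals, and vanishes elsewhere. Its norm is therefore at most $C_F$. Let $B$ be its value at $\varepsilon$. Taylor's theorem and (A.1) give

$$|\mathbf F(\varepsilon+a)-\mathbf F(\varepsilon)-Ba|^2\le C_F\sum_ra(r)^4,\qquad \bar B:=EB=E\{\mathbf F(\varepsilon)\psi^{\rm T}\}. \tag{A.5}$$

If $A$ is a random matrix independent of $\varepsilon$, with $\max_{r,s}EA_{rs}^2=O(N^{-2})$, then

$$E[{\rm tr}\{A(B-\bar B)\}]^2\to0. \tag{A.6}$$

Indeed, the contribution of the diagonal with offset $s$ has second moment at most

$$O(N^{-1})\sum_{r\in\mathcal D_{2n}}\big|{\rm cov}\{\partial_sF(\varepsilon),(\partial_sF)(\tau_r\varepsilon)\}\big|,$$

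which tends to zero. This is our only use of weak mixing.

### A.4 Proof of Theorem 1

First, for any bounded even $h$,

$$\Delta^{\rm T}M(h)\Delta\to\int gh\quad\text{in }L^1. \tag{A.7}$$

For trigonometric polynomials this follows from (C3), since $E|\Delta|^4\le C$. It extends by approximation, since (C3) gives $E|\Delta^{\rm T}M(h)\Delta|\le C\int|h|$.

Take $\mathcal Y_\theta=(\Delta,\varepsilon+\theta\Delta)$, $W=\Delta^{\rm T}\psi$, and $S(\Delta,y)=\Delta^{\rm T}\mathbf F(y)$. Condition (i) of Lemma 1 follows from (A.1), and $EW^2\to u^2$ by (A.7). Now

$$S(\mathcal Y_0)-W=\sum_{r\in\mathcal D_{n-k}}\Delta(r)\{F(\tau_r\varepsilon)-\psi(r)\}-\sum_{r\in\mathcal D\setminus\mathcal D_{n-k}}\Delta(r)\psi(r).$$

The uncentered spectral measure of the stationary field in braces has mass at most $\eta^2$. By (C3), the first sum therefore has second moment at most $C\eta^2$. The second sum has second moment $O(1/n)$, since $J\le\Lambda$. Hence

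$$E\{S(\mathcal Y_0)-W\}^2\le C\eta^2+o(1). \tag{A.8}$$

By (A.5), and (A.6) with $A=\Delta\Delta^{\rm T}$,

$$S(\mathcal Y_\theta)-S(\mathcal Y_0)=\theta\Delta^{\rm T}\bar B\Delta+o(1)$$

in $L^1$, uniformly in $\theta$. Moreover, $\Delta^{\rm T}\bar B\Delta=E\{S(\mathcal Y_0)W\mid\Delta\}$. By (A.8), this is within $C\eta+o(1)$, in $L^1$, of $E(W^2\mid\Delta)=\Delta^{\rm T}M(J)\Delta$. Since $\eta$ is arbitrary, (A.7) gives condition (ii) with $w=u^2$.

The same argument applies to the shift $-\Delta$. With $P_0$ the law of $(\Delta,\varepsilon)$, we obtain

$$L_1=e^{W-u^2/2}+o_p(1),\qquad L_2=e^{-W-u^2/2}+o_p(1).$$

By (A.2), $W^*=\Delta^{\rm T}\psi^*(\varepsilon)$ equals $E(W\mid\mathcal Y_0)$. It is thus at least as close to $W$ in $L^2$ as $S(\mathcal Y_0)$ is, so $E(W^*-W)^2\to0$. Therefore (A.3) holds with $\mathcal C^*={\rm sgn}\,W^*$ and $e^*=\Phi(-u)$. ∎

### A.5 Proof of Theorem 2

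The field $F(\tau_r\varepsilon)$ may have long memory, although $\psi$ does not. We remove the offending directions by projection. For independent random vectors $\xi$ and $\xi'$,

$$E(\xi^{\rm T}\Gamma\xi')^2\le CN^{-1}\|E\xi\xi^{\rm T}\|\,E|\xi'|^2. \tag{A.9}$$

**Lemma 2**—Suppose that $E|\xi-\psi|^2\le\alpha N$. Let $H$ project onto the eigenvectors of $E\xi\xi^{\rm T}$ with eigenvalues at most $2\Lambda+1$. Then, for independent copies $(\xi_i,\psi_i)$ of $(\xi,\psi)$ and $i\ne j$,

$$E|H\xi-\psi|^2\le C\alpha N,\qquad E(\xi_i^{\rm T}H\Gamma H\xi_j-\psi_i^{\rm T}\Gamma\psi_j)^2\le C\alpha.$$

*Proof.* If $I-H$ has rank $q$, then $(2\Lambda+1)q\le E|(I-H)\xi|^2\le2\Lambda q+2\alpha N$. Thus $q\le2\alpha N$. The first bound follows from $E|H\xi-\psi|^2\le\alpha N+\Lambda q$. For the second, apply (A.9) to $(H\xi_i)^{\rm T}\Gamma(H\xi_j-\psi_j)$ and to $\psi_j^{\rm T}\Gamma(H\xi_i-\psi_i)$. ∎

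*Step 1: Interpolation.* Let $c=(c_{ij})_{0\le i,j\le m}$ be a correlation matrix. Let $P_c$ be the law of the images $Y_i=\nu_i+\varepsilon_i$, where the $\nu_i$ are centered, jointly Gaussian, and independent of the $\varepsilon_i$, with ${\rm cov}(\nu_i,\nu_j)=c_{ij}\Gamma$. The reference law $P_0$ is the case $c=I$, in which the images are independent copies of $Y^\circ$.

Define $\mathcal Y_\theta=(Y_0,\ldots,Y_m)$ by taking $\nu=(1-\theta)^{1/2}\nu'+\theta^{1/2}\nu''$, where $\nu'$ and $\nu''$ are independent and correspond to $I$ and $c$. Gaussian integration by parts gives

$$\frac{d}{d\theta}Eh(\mathcal Y_\theta)=\sum_{i<j}c_{ij}\sum_{r,s}\Gamma_{rs}\,E\frac{\partial^2h(\mathcal Y_\theta)}{\partial y_i(r)\,\partial y_j(s)}.$$

Apply (A.1) to $\varepsilon_i$ and then to $\varepsilon_j$. This yields condition (i) of Lemma 1, with

$$W=\sum_{i<j}c_{ij}W_{ij},\qquad W_{ij}=\psi_i^{\rm T}\Gamma\psi_j.$$

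By (A.9), $EW^2\le C$.

*Step 2: An observable version of $W_{ij}$.* Let $H$ be the projection of Lemma 2 for $\xi=\mathbf F(\varepsilon)$, and put $S_{ij}=\mathbf F(Y_i)^{\rm T}H\Gamma H\mathbf F(Y_j)$. We claim that

$$\limsup_n\sup_\theta E|S_{ij}-W_{ij}-\theta c_{ij}v|\le C\eta. \tag{A.10}$$

Write $\mathbf F(Y_i)=\xi_i+D_i$, where $\xi_i=\mathbf F(\varepsilon_i)$. Then $E|D_i|^2\le C_FE|\nu_i|^2=O(N^{1/2})$. By (A.4) and Lemma 2, $\xi_i^{\rm T}H\Gamma H\xi_j$ is within $C\eta$ of $W_{ij}$ in $L^2$. Since $D_j$ is independent of $\xi_i$, (A.9) shows that each cross term has second moment $O(N^{-1/2})$.

It remains to treat $D_i^{\rm T}H\Gamma HD_j$. By (A.5), $E|D_i-B_i\nu_i|^2=O(1)$. At a cost of $O(N^{-1/4})$ in $L^1$, we may therefore replace this term by $\nu_i^{\rm T}K\nu_j$, where $K=B_i^{\rm T}H\Gamma HB_j$. Given the noise, that form has mean $\theta c_{ij}\,{\rm tr}(\Gamma K)$, and variance at most

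$$2\|\Gamma^{1/2}K\Gamma^{1/2}\|_{\rm F}^2=O(N^{-1}).$$

The matrix $\Gamma B_i^{\rm T}H\Gamma H$ has norm $O(N^{-1})$ and is independent of $\varepsilon_j$. By (A.6), we may replace $B_j$ by $\bar B$ in the trace. After transposing, we may do the same for $B_i$. Thus, in $L^2$,

$${\rm tr}(\Gamma K)=N^{-1}{\rm tr}\{G(H\bar B)^{\rm T}G(H\bar B)\}+o(1).$$

By (A.5), $H\bar B-M(J)=E\{(H\xi-\psi)\psi^{\rm T}\}$. For any scalar random variable $x$, we have $|E(x\psi)|^2\le\Lambda Ex^2$. Applying this to each row gives $\|H\bar B-M(J)\|_{\rm F}^2\le C\eta^2N$.

The normalized trace is therefore within $C\eta$ of $N^{-1}{\rm tr}[\{GM(J)\}^2]$, which converges to $v$. That convergence is immediate for trigonometric polynomials. It extends to bounded $g$ and $J$ through their Fejér means, using $\|M(h)\|_{\rm F}^2\le N\int h^2$. This proves (A.10).

*Step 3: The limit.* Lemma 1, with $S=\sum_{i<j}c_{ij}S_{ij}$ and $w=v\sum_{i<j}c_{ij}^2$, gives

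$$\frac{dP_c}{dP_0}=\exp\Big\{\sum_{i<j}\big(c_{ij}W_{ij}-\tfrac12c_{ij}^2v\big)\Big\}+o_p(1). \tag{A.11}$$

The $c_{ij}$, $i<j$, can be any sufficiently small numbers. By the Cramér–Wold device, the $W_{ij}$ are therefore asymptotically independent ${\rm N}(0,v)$ variables.

Under either hypothesis in Setting II, $c_{ij}=1$ if images $i$ and $j$ share a population, and $c_{ij}=0$ otherwise. The two matrices differ only in the $m$ pairs $(0,i)$. The limiting normal shifts are thus at standardized distance $(mv)^{1/2}$, which gives the value in (3.2). Also,

$$\log(L_1/L_2)=\sum_{i=1}^ms_iW_{0i}-\gamma+o_p(1).$$

By (A.2), $E|\psi^*(Y^\circ)-\psi|^2\le E|\mathbf F(Y^\circ)-\psi|^2\le\{C\eta^2+o(1)\}N$. Hence

$$E|\hat\psi(Y^\circ)-\psi|^2=o(N) \tag{A.12}$$

holds for $\hat\psi=\psi^*$. By Lemma 2, the rule (2.6) can serve as $\mathcal C^*$ in (A.3) whenever (A.12) holds. ∎

### A.6 Proof of Theorem 3

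Work under $P_0$, and write $\Delta=N^{-1/2}G^{1/2}z$, with $z$ standard normal. Put $b=N^{-1/2}G^{1/2}\psi^*(\varepsilon)$, and define $\hat b$ from $\hat\psi$ in the same way. Then $W^*=z^{\rm T}b$ and ${\rm Reg}(\hat V)=E|\hat b-b|^2$.

The characteristic function of $W^*$ is $E\exp(-t^2|b|^2/2)$. Since $W^*\to{\rm N}(0,u^2)$ in law and $E|b|^2\to u^2$, we have $|b|\to u$ in $L^2$. Let $b_1=b/|b|$, with any unit vector used if $b=0$, and put $Z=z^{\rm T}b_1$. Given $\varepsilon$, $Z$ is standard normal. By uniform integrability, $L_1$ and $L_2$ equal $\exp(\pm uZ-u^2/2)+o(1)$ in $L^1$. Hence, uniformly in $\mathcal C$,

$${\rm err}(\mathcal C)=\Phi(-u)+\tfrac12e^{-u^2/2}E\{({\rm sgn}\,Z-\mathcal C)\sinh(uZ)\}+o(1). \tag{A.13}$$

Put $p=(\pi/2)^{1/2}E(z\,\mathcal C\mid\varepsilon)$. Then $|p|\le1$, because $E|a^{\rm T}z|=(2/\pi)^{1/2}$ for every unit vector $a$. The residual (2.7) has $\hat b=up$, so

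$${\rm Reg}(\hat V_{\mathcal C})=u^2E|p-b_1|^2+o(1).$$

Since $|\sinh x|\ge|x|$, the middle term of (A.13) is at least

$$\tfrac12ue^{-u^2/2}E(|Z|-\mathcal CZ)=u\,\Phi'(u)\,E(1-p^{\rm T}b_1)\ge\tfrac12u\,\Phi'(u)\,E|p-b_1|^2.$$

This proves (3.4).

Next, let $\beta\in[0,\pi]$ be the angle between $\hat b$ and $b_1$, with $\beta=\pi/2$ if $\hat b=0$. Evaluating (A.13) given $\varepsilon$, for the rule ${\rm sgn}(z^{\rm T}\hat b)$, yields

$${\rm err}(\mathcal C_{\hat V})=E\Phi(-u\cos\beta)+o(1)\le\Phi(-u)+u\,\Phi'(0)\,E(1-\cos\beta)+o(1).$$

We have $|\hat b-b|\ge|b|\sin\beta$ if $\beta\le\pi/2$, and $|\hat b-b|\ge|b|$ otherwise. In both cases $|b|^2(1-\cos\beta)\le2|\hat b-b|^2$. Since $|b|^2\to u^2$ in $L^1$ and $2\Phi'(0)<1$, (3.5) follows.

Finally, take $\mathcal C={\rm sgn}(z^{\rm T}a)$, where $a=a(y)$ is a unit vector at a fixed angle $\beta$ to $b_1$. Then $p=a$. The regret tends to $2u^2(1-\cos\beta)$, and the excess error tends to $\Phi(-u\cos\beta)-\Phi(-u)$. As $\beta\to0$, the ratio of the second limit to the first tends to $\Phi'(u)/(2u)$. ∎

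### A.7 Proof of Theorem 4

If ${\rm Reg}(\hat V)\to0$ and $\inf g>0$, then (A.12) holds. This proves the first assertion.

For the second, let $\mathcal C^*={\rm sgn}(W^*-\gamma)$ be the rule (2.6) built from $\psi^*$, and put $Z=\sum_{i\ge1}s_iY_i$. Define $\chi=E_0(Z\mathcal C\mid Y_0)$ and $\chi^*=E_0(Z\mathcal C^*\mid Y_0)$. Since $f$ is bounded, $\|E_0ZZ^{\rm T}\|\le C$. Therefore

$$|\chi^*|\le C,\qquad E|\chi-\chi^*|^2\le C\,P_0(\mathcal C\ne\mathcal C^*). \tag{A.14}$$

We shall show that

$$E|\chi^*-\kappa\Gamma\psi^*(Y_0)|^2\to0. \tag{A.15}$$

Let $a=a(Y_0)$ be a unit vector in the direction of this difference. Put $A=a^{\rm T}Z$ and $\alpha=E\{a^{\rm T}\Gamma\psi^*(Y_0)\}$, which is bounded. The expected norm of the difference is then $E_0(A\mathcal C^*)-\kappa\alpha$.

For $m\theta^2<1$, let $P^\theta$ be $P_c$ with $c_{0i}=\theta s_i$, and with $c_{ij}=0$ for $1\le i<j$. By (A.11), its likelihood ratio is $\exp(\theta W^*-\theta^2mv/2)+o_p(1)$. Under $P^\theta$ we have $Z=m\theta\nu_0+Z'$, where $Z'$ is independent of $(\nu_0,Y_0)$, has zero mean, and has a covariance matrix of bounded norm. Gaussian integration by parts, in $\nu_0$ and in $\delta_0$, gives

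$$E(\nu_0\mid Y_0)=\Gamma\psi^*(Y_0),$$

$$E(\nu_0\nu_0^{\rm T}\mid Y_0)=\Gamma+\Gamma\Sigma^{-1}\{E(\delta_0\delta_0^{\rm T}\mid Y_0)-\Sigma\}\Sigma^{-1}\Gamma.$$

Consequently $E(a^{\rm T}\nu_0)^2\le\|\Gamma\|+\Lambda^2\|\Gamma\|^2E|\delta_0|^2\le C$. Thus, under $P^\theta$, $A$ has mean $m\theta\alpha$ and bounded second moment.

From any subsequence, extract a further one along which $\alpha\to\alpha_\infty$ and, under $P_0$, $(A,W^*)\to(A_\infty,W_\infty)$ in law. Here $W_\infty\sim{\rm N}(0,mv)$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the limit law of $A$ under $P^\theta$ is that of $A_\infty$ weighted by $\exp(\theta W_\infty-\theta^2mv/2)$. Uniform integrability now gives

$$E\{A_\infty\exp(\theta W_\infty-\theta^2mv/2)\}=m\theta\alpha_\infty.$$

The same identity holds with $\alpha_\infty W_\infty/v$ in place of $A_\infty$. By uniqueness of Laplace transforms, $E(A_\infty\mid W_\infty)=\alpha_\infty W_\infty/v$. Hence

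$$E_0(A\mathcal C^*)\to(\alpha_\infty/v)\,E\{W_\infty\,{\rm sgn}(W_\infty-\gamma)\}=\kappa\alpha_\infty.$$

The difference in (A.15) therefore tends to zero in $L^1$. It is bounded in $L^4$, by (A.14) and the bound $E|\Gamma\psi^*|^4\le CN^{-2}E|\delta|^4\le C$. This proves (A.15).

Since $\hat\psi_{\mathcal C}=\kappa^{-1}\Gamma^{-1}\chi$,

$${\rm Reg}(\hat V_{\mathcal C})\le(\kappa^2\inf g)^{-1}E|\chi-\kappa\Gamma\psi^*|^2\le C\,P_0(\mathcal C\ne\mathcal C^*)+o(1).$$

By (A.11), $L_1-L_2$ converges in law to $R_0(R_1-R_2)$, where the $R_j$ are independent lognormal variables and only $R_0$ can be degenerate. As $R_1$ has a bounded density and $ER_0^{-1}<\infty$, we have $\limsup P_0(|L_1-L_2|\le x)\le Cx$. Then (A.3) gives, for every $x>0$,

$$\limsup P_0(\mathcal C\ne\mathcal C^*)\le Cx+2x^{-1}\{\limsup{\rm err}(\mathcal C)-e^*\}.$$

Optimizing over $x$ proves (3.6). ∎

### A.8 Proof of Proposition 2

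The field $T^{-1}\varepsilon$ is $U$ plus Gaussian noise of variance at most $\sigma^2/\lambda^2$. Estimating $U(0)$ by the sign of $T^{-1}\varepsilon(0)$ shows that $\int\mathcal E\le4\Phi(-\lambda/\sigma)$. Substitution in (2.4) gives the bound on $u^2$.

Now condition on $\Delta$, $a$, and $a_0$, where we may assume that $a\ne0$. The error rate of the linear rule is at least $\frac12\{1-P(|a^{\rm T}\varepsilon-a_0|\le|a^{\rm T}\Delta|)\}$. Extend $a$ by zero, and put $a'=Ta$ and $\Delta'=T^{-1}\Delta$. Scale $a$ so that $|a'|=1$, which implies $|a|\ge1$. Since $T$ is symmetric,

$$a^{\rm T}\Delta=\sum_ra'(r)\Delta'(r),\qquad a^{\rm T}\varepsilon=\sum_ra'(r)U(r)+a^{\rm T}\delta.$$

By (A.7) and (C3), $|\Delta'|^2\to\sigma$ and $x:=\max_r|\Delta'(r)|^{1/2}\to0$ in probability.

Let $s$ be the norm of the restriction of $a'$ to the sites where $|a'(r)|\le x$. On the other sites, $\sum|a'(r)|\le1/x$. Thus $|a^{\rm T}\Delta|\le x+s|\Delta'|$.

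Consider the sum of $a^{\rm T}\delta$ and the terms $a'(r)U(r)$ with $|a'(r)|\le x$. It has variance at least $s^2+\sigma^2$, and is independent of the rest of $a^{\rm T}\varepsilon$. By the Berry–Esseen theorem, its distribution function is within $Cx\sigma^{-3}$ of a normal one. The conditional error rate is therefore at least $\Phi(-|\Delta'|-x/\sigma)-Cx\sigma^{-3}$. This bound does not depend on $a$ or $a_0$, and it converges in probability to $\Phi(-\sigma^{1/2})$. ∎
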